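# MSE-RATIO REGRET WITH CONTINUOUS SIDE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much must be known about a bounded deterministic vector $x\in\mathbb R^m$ in a linear model before Eldar's minimax ratio regret estimator can be substantially improved. The estimator remains linear in the observations, but its matrix may depend on $k$ continuous statistics of $x$, fixed in advance. For every full-rank model, noise covariance and weighted norm constraint, and every $k<m$, we define a number $\Phi_k$ that can be found by a line search. We prove that no $k$ statistics bring the worst-case mean-squared error (MSE) ratio below $\Phi_k/36$, while $k+2$ explicit statistics achieve $34\Phi_k$. Statistics that do not distinguish $x$ from $-x$ meet an additional obstruction. For $k\ge1$, the bound $34\Phi_k$ is achievable with $2k+1$ of them, but for infinitely many $k$, any $2k-3$ can miss it by an unbounded factor.

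## 1. INTRODUCTION

In the model $y=Hx+w$ with deterministic $x$, the linear estimator of smallest MSE depends on $x$ itself. Eldar, Ben-Tal and Nemirovski [2] used this oracle as a benchmark and minimized the worst-case excess MSE over it. Eldar [1] replaced the excess by a ratio, and derived the minimax ratio regret (MRR) estimator under a norm constraint whose weighting matrix commutes with $H^*C_w^{-1}H$. A ratio criterion for random $x$ appears in [3].

The MRR estimator is optimal among fixed linear estimators, so a better linear estimator needs more information about $x$. The experiments in [1] already supply one such number, by setting the norm bound equal to $\|x\|$. One could also supply energies in several bands, some coordinates of $x$, or ideal values of several regularization parameters. We bound what any continuous information of this kind can accomplish. With $k$ the number of statistics supplied, $k=0$ is the problem of [1] and $k=m$ gives the oracle. We know of no earlier bounds between these ends.

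We determine the best ratio up to universal constants and two additional statistics, with no commutativity assumption. Let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $H^*C_w^{-1}H$. At high signal-to-noise ratio (SNR), the governing quantity is

$$1+\sum_{i=1}^{m-k}\frac{\sigma_1}{\sigma_i}+\frac{\sigma_{k+1}}{\sigma_m}.\tag{1}$$

The sum reflects the noise that remains after $k$ directions are removed. The last term arises because a linear estimator must synthesize even a known component of $x$ from noisy observations.

Measuring information by continuous parameters, and bounding its value with the Borsuk–Ulam theorem, are ideas from nonlinear approximation [4]. Continuity of the whole information map is essential, since $\lceil\log_2m\rceil+1$ adaptively chosen continuous measurements locate $x$ to any precision [5]. Quantized side information on a parameter is studied in [6]. Obstructions from bilinear maps, related to those of Section 3.2, are used for exact recovery from quadratic measurements in [7].

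Section 2 states the general result. Section 3 gives closed forms for the two weightings solved in [1], and treats side information such as weighted norms. Section 4 proves the general result, and Section 5 gives examples.

## 2. THE MINIMAX RATIO WITH SIDE INFORMATION

Let $y=Hx+w$, where $H$ is a real $n\times m$ matrix of rank $m$, and $w$ has mean zero and covariance $C_w\succ0$. We write $(\cdot)^*$ for the transpose, $\|x\|_A^2=x^*Ax$, and $a^+=\max(a,0)$. The unknown vector lies in

$$\mathcal S=\{x\in\mathbb R^m: M\le\|x\|_T\le L\},\qquad T\succ0,\quad 0<M\le L.$$

Put $Q=H^*C_w^{-1}H$ and $R=T/L^2$, so that $\|x\|_R\le1$ on $\mathcal S$.

The vector $\eta=Q^{-1/2}H^*C_w^{-1}y$ has mean $\theta=Q^{1/2}x$ and covariance $I$. Replacing $Gy$ by $F\eta$ with $F=GHQ^{-1/2}$ preserves the mean and does not increase the variance, because $HQ^{-1}H^*\preceq C_w$. We therefore consider only estimators $F\eta$. Their MSE and the oracle MSE [2] are

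$$e(F,x)=\|F\|_F^2+\|(I-FQ^{1/2})x\|^2,\qquad b(x)=\min_F e(F,x)=\frac{\|x\|^2}{1+\|x\|_Q^2}.\tag{2}$$

In particular, the zero estimator has ratio $1+\|x\|_Q^2$.

For a continuous map $f:\mathcal S\to\mathbb R^k$, define

$$\gamma(f)=\inf_{F(\cdot)}\ \sup_{x\in\mathcal S}\frac{e(F(f(x)),x)}{b(x)},\qquad \gamma_k=\inf_f\gamma(f).\tag{3}$$

The rule $F(\cdot)$ is arbitrary. Thus $\gamma_0$ is the value of the MRR problem, and $\gamma_m=1$. We call $f$ *even* if $f(-x)=f(x)$.

For $\gamma\ge0$, let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $Q-\gamma R$, and let $\nu_1\ge\dots\ge\nu_m$ be those of

$$Z=Q^{-1/2}(\mu_1I-\gamma R)Q^{-1/2}.$$

Let $\beta$ be the largest eigenvalue of $(Q+R)^{-1}$. For $0\le k<m$, set

$$\phi_k(\gamma)=\sum_{i>k}\nu_i^++\beta\mu_{k+1}^+.\tag{4}$$

This function is continuous, nonnegative and nonincreasing. Hence the equation $\gamma=1+\phi_k(\gamma)$ has a unique solution $\Phi_k\ge1$, which bisection finds.

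**Theorem 1.** *Consider the real model $y=Hx+w$, where $H$ has rank $m$, the noise has mean zero and covariance $C_w\succ0$, and $0<M\le\|x\|_T\le L$ for an arbitrary $T\succ0$. For every $0\le k<m$,*

$$\gamma_k\ge\frac{\Phi_k}{36}\qquad\text{and}\qquad\gamma_{k+2}\le34\,\Phi_k.$$

*If $k\ge1$, there is also an even continuous $f:\mathcal S\to\mathbb R^{2k+1}$ with $\gamma(f)\le34\Phi_k$.*

The proof is in Section 4. As $L\to\infty$ we have $R\to0$, and $\Phi_k$ tends to (1).

Some shift in the index is unavoidable in this generality. Take $m=1$, $Q=T=1$ and $M=1/L\le1$. Then $\Phi_0\le3$. However, a gain $F\ge1/2$ has ratio at least $L^2/4$ at $x=M$, and a gain $F\le1/2$ has ratio at least $L^2/4$ at $x=L$. We do not know whether one additional statistic always suffices.

## 3. THE RATIO FOR SOME CHOICES OF $T$ AND $f$

### 3.1 The Ratio For $T=I$ And $T=H^*C_w^{-1}H$

For these weightings, $\Phi_k$ is comparable to (1) with each of its last two terms capped by an SNR.

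**Theorem 2.** *In the model of Theorem 1, let $Q$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_m$. Suppose either that $T=I$ and $s_i=\sigma_iL^2$, or that $T=Q$ and $s_i=L^2$. For $0\le k<m$, put*

$$\Psi_k=1+\min\Big\{s_1,\ \sum_{i=1}^{m-k}\frac{\sigma_1}{\sigma_i}\Big\}+\min\Big\{s_{k+1},\ \frac{\sigma_{k+1}}{\sigma_m}\Big\}.$$

*Then $\Psi_k/7\le\Phi_k\le\Psi_k$. Consequently $\gamma_k\ge\Psi_k/252$ and $\gamma_{k+2}\le34\Psi_k$.*

*Proof.* Write $a=\sum_{i\le m-k}\sigma_1/\sigma_i$ and $c=\sigma_{k+1}/\sigma_m$. For $T=I$, the eigenvalues of $Z$ are $(1-2\gamma/s_1)\sigma_1/\sigma_i$. For $T=Q$, they are $(1-\gamma/s_1)\sigma_1/\sigma_i-\gamma/s_1$ when $\gamma\le s_1$, and are negative otherwise. In both cases,

$$a\Big(1-\frac{2\gamma}{s_1}\Big)^+\le\sum_{i>k}\nu_i^+\le a\Big(1-\frac{\gamma}{s_1}\Big)^+,\qquad \beta\mu_{k+1}^+=\frac{cs_m}{1+s_m}\Big(1-\frac\gamma{s_{k+1}}\Big)^+.$$

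At $\gamma=\Psi_k$, the first term of (4) is at most $a$, and vanishes if $s_1\le a$. The second is at most $c$, and vanishes if $s_{k+1}\le c$. Thus $1+\phi_k(\Psi_k)\le\Psi_k$, which gives $\Phi_k\le\Psi_k$.

At $\gamma=\Phi_k$, each term is at most $\Phi_k$. Rearranging, and using $cs_m\ge s_{k+1}$, we obtain

$$\frac1{\Phi_k}\le\frac1a+\frac2{s_1},\qquad\frac1{\Phi_k}\le\frac1c+\frac2{s_{k+1}}.$$

Each minimum in $\Psi_k$ is therefore at most $3\Phi_k$, and $\Psi_k\le7\Phi_k$. ∎

### 3.2 The Ratio For Even Statistics

Knowledge of further weighted norms $\|x\|_{T_1},\dots,\|x\|_{T_k}$ corresponds to an even $f$. The value of such information depends on the binary expansions of the multiplicities in the spectrum of $Q$.

The Hopf–Stiefel number $p\circ q$ is the least $\ell$ for which $(X+Y)^\ell=0$ in $\mathbb F_2[X,Y]/(X^p,Y^q)$. Hopf's theorem [8] states that if $k<p\circ q$, then every continuous map $S^{p-1}\times S^{q-1}\to\mathbb R^k$ that is odd in each argument has a zero.

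A bilinear map $\Lambda:\mathbb R^p\times\mathbb R^q\to\mathbb R^\ell$ is *normed* if $\|\Lambda(u,v)\|=\|u\|\|v\|$. Such maps exist with $\ell=p\circ q$ whenever $\min(p,q)\le8$ [9, Ch. 12]. In that range, the next theorem determines to within one the number of norms needed to bound the ratio independently of the condition number and the SNR.

**Theorem 3.** *In the model of Theorem 1, let $T=I$ and $M=L$. Suppose that $Q$ has just two distinct eigenvalues $\sigma_1>\sigma_m$, with multiplicities $p$ and $q$, and put $s_i=\sigma_iL^2$.*

1. *If $k<p\circ q$, every even continuous $f:\mathcal S\to\mathbb R^k$ satisfies*
$$\gamma(f)\ge\frac{1+s_1}{4(1+s_m)}.$$
2. *If a normed bilinear map $\mathbb R^p\times\mathbb R^q\to\mathbb R^\ell$ exists, then some $f$ consisting of $\ell+1$ weighted norms satisfies $\gamma(f)\le1+\max(p,q)$.*

*Proof.* Write $x=(u,v)$ according to the two eigenspaces.

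For part 1, restrict to $\|u\|^2=\|v\|^2=L^2/2$. Since $f$ is even, $f(u,v)-f(-u,v)$ is odd in each argument, so it vanishes somewhere. One matrix $F$ then serves both points $(\pm u,v)$. By convexity of $e(F,\cdot)$, its MSE at one of them is at least

$$e(F,(0,v))\ge b(0,v)=\frac{L^2}{2+s_m}.$$

The oracle MSE at both points is $2L^2/(2+s_1+s_m)$, and the bound follows.

For part 2, reveal $z=\Lambda(u,v)$ and $\rho=\|u\|^2$. These are $\ell+1$ quadratic forms. Adding a large multiple of $\|x\|^2=L^2$ to each makes it positive definite without changing the information. The value of $\rho$ determines $s=\|x\|_Q^2$. Put $r=\max(p,q)$. If $s\le r$, we use the zero estimator.

Suppose that $s>r$. We claim that all vectors consistent with $(z,\rho)$ lie in a subspace $\mathcal X$ of dimension at most $r$ on which

$$\|h\|_Q^2\ge(s/L^2)\|h\|^2.$$

If $\rho=0$, take the second eigenspace. Otherwise let $\Lambda_u=\Lambda(u,\cdot)$. Since $\Lambda_u^*\Lambda_u=\|u\|^2I$, we have $v=\Lambda_u^*z/\rho$, and we take

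$$\mathcal X=\{(u',\Lambda_{u'}^*z/\rho):u'\in\mathbb R^p\}.$$

Here $\|\Lambda_{u'}^*z/\rho\|\le\|u'\|\|v\|/\|u\|$. Thus no vector of $\mathcal X$ has a larger fraction of its energy in the second eigenspace than $x$ does, which proves the claim.

Least squares restricted to $\mathcal X$ is unbiased there and has variance at most $rL^2/s$. Its ratio is at most $r(1+s)/s\le r+1$. ∎

For $p=q=k=2^j+1$ we have $p\circ q=2k-2$, while Theorem 2 gives $\Phi_k\le k+2$. Letting $\sigma_1\to\infty$ shows that the number $2k+1$ in Theorem 1 cannot be replaced by $2k-3$, whatever constant replaces $34$.

## 4. DERIVATION OF THEOREM 1

### 4.1 The Lower Bound

Fix a continuous $f:\mathcal S\to\mathbb R^k$ and a number $g>\gamma(f)\ge1$. We first smooth the rule by a standard partition of unity argument (compare [5, Lemma 9]).

**Lemma 1.** *There is a smooth $F:\mathbb R^k\to\mathbb R^{m\times m}$ with $e(F(f(x)),x)\le g\,b(x)$ on $\mathcal S$.*

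*Proof.* Choose a rule $F_0$ whose ratio is everywhere below $g$. For each $z\in\mathbb R^k$, the set $\mathcal K_z=\{x\in\mathcal S:e(F_0(z),x)\ge g\,b(x)\}$ is compact, and $\mathcal O_z=\mathbb R^k\setminus f(\mathcal K_z)$ is an open neighborhood of $z$. Take a smooth, locally finite partition of unity $\{\chi_j\}$ with $\chi_j$ supported in $\mathcal O_{z_j}$, and set $F=\sum_j\chi_jF_0(z_j)$. If $\chi_j(f(x))>0$, then $x\notin\mathcal K_{z_j}$. The result follows by convexity of $e(\cdot,x)$. ∎

Put $B(z)=I-F(z)Q^{1/2}$, and define $\bar f(x)=f(x/\|x\|_R)$ for $x\ne0$. Applying the lemma at $x/\|x\|_R\in\mathcal S$ gives

$$\|F(z)\|_F^2+\frac{\|B(z)x\|^2}{\|x\|_R^2}\le g\,\frac{\|x\|^2}{\|x\|_Q^2},\qquad z=\bar f(x).\tag{5}$$

We bound the two terms of (4) separately, at $\gamma=36g$.

**Proposition 1.** *At $\gamma=36g$, we have $\sum_{i>k}\nu_i^+\le16g/3$.*

*Proof.* If $\mu_1\le0$, the sum is zero. Otherwise introduce the inner product $\langle x,x'\rangle=x^*(\mu_1I+\gamma R)x'$, with norm $|\cdot|$. Let $x_0$ be a top eigenvector of $Q-\gamma R$ with $|x_0|=1$. Then $\langle x,x_0\rangle=x^*Qx_0$ and $\|x_0\|_Q=1$.

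On the ball $\mathcal B=\{|x-x_0|\le1/2\}$, the angle between $x$ and $x_0$ is at most $\pi/6$. Hence

$$\|x\|_Q^2\ge\langle x,x_0\rangle^2\ge\tfrac34|x|^2,\qquad|x|\le\tfrac32.$$

Also $\mu_1\|x\|^2\cdot\gamma\|x\|_R^2\le|x|^4/4$. For $x\in\mathcal B$ and $z=\bar f(x)$, inequality (5) now yields

$$\mu_1\|F(z)\|_F^2\le\frac{4g}3,\qquad\mu_1\|B(z)x\|^2\le\frac g{3\gamma}|x|^2\le\frac1{48}.\tag{6}$$

Let $N(z)$ be the operator, self-adjoint for $\langle\cdot,\cdot\rangle$, with $\langle h,N(z)h\rangle=\mu_1\|B(z)h\|^2$. We claim that for some $z\in\bar f(\mathcal B)$ it has at least $m-k$ eigenvalues below $1/4$.

Let $\psi(\alpha)=(1-2\sqrt\alpha)^+$, and consider the continuous map $\pi(x)=\psi(N(\bar f(x)))x$ on $\mathcal B$. Since $(1-\psi(\alpha))^2\le4\alpha$, (6) gives $|\pi(x)-x|^2\le1/12$. Whenever $|x'-x_0|\le1/2-1/\sqrt{12}$, the map $x\mapsto x'+x-\pi(x)$ sends $\mathcal B$ into itself. Brouwer's theorem then gives $x'\in\pi(\mathcal B)$. Thus $\pi(\mathcal B)$ contains a ball.

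Suppose the claim fails. Each nonzero $\pi(x)$ then lies in the span of the lowest $j$ eigenvectors of some $N(z)$, where $1\le j<m-k$ and the $j$th eigenvalue is strictly below the next. For fixed $j$, this gap condition defines an open set of $z$, on which the span locally has a smooth basis. The union of these spans is therefore covered by countably many smooth images of open subsets of $\mathbb R^{k+j}$. As $k+j<m$, it has measure zero. This contradicts the preceding paragraph and proves the claim.

Fix $z$ as in the claim and omit it from the notation. On a subspace of codimension at most $k$, we have $\mu_1\|Bh\|^2\le|h|^2/4$. Since $FQ^{1/2}h=h-Bh$, on that subspace

$$\mu_1\|FQ^{1/2}h\|^2\ge\tfrac12\mu_1\|h\|^2-\mu_1\|Bh\|^2\ge\tfrac14\big(\mu_1\|h\|^2-\gamma\|h\|_R^2\big).$$

Thus the quadratic form of $4\mu_1F^*F$ dominates that of $Z$ on a subspace of codimension at most $k$. By the Courant–Fischer theorem, its $j$th largest eigenvalue is at least $\nu_{k+j}^+$ for $1\le j\le m-k$. Summing and using (6) gives

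$$\sum_{i>k}\nu_i^+\le4\mu_1\|F\|_F^2\le16g/3.\qquad∎$$

**Proposition 2.** *At $\gamma=36g$, we have $\beta\mu_{k+1}^+\le24g$.*

*Proof.* We may assume $\kappa=\beta\mu_{k+1}>0$. By the definition of $\beta$, there is a vector $v$ with $\|v\|_Q^2+\|v\|_R^2=1$ and $\|v\|^2=\beta$.

Let $u$ range over the vectors with $\|u\|_Q^2=\gamma$ in the span of the top $k+1$ eigenvectors of $Q-\gamma R$. These form a $k$-sphere, on which $\mu_{k+1}\|u\|^2+\gamma\|u\|_R^2\le\gamma$. Consequently,

$$\|v\pm u\|_Q\ge\sqrt\gamma-1\ge5\sqrt g,\qquad\|v\pm u\|_R\le2,\qquad\|v\pm u\|\le\sqrt\beta\,\big(1+\sqrt{\gamma/\kappa}\big).$$

In particular $v\pm u\ne0$. By the Borsuk–Ulam theorem, $\bar f(v+u)=\bar f(v-u)$ for some $u$. Let $F$ and $B$ be the matrices at this common value.

Choose $x\in\{v+u,v-u\}$ with $\|Bx\|\ge\|Bv\|$. Using $v=FQ^{1/2}v+Bv$, the Cauchy–Schwarz inequality and (5), we find

$$\sqrt\beta\le\|F\|_F+\|Bx\|\le\sqrt{1+\|x\|_R^2}\;\frac{\sqrt g\,\|x\|}{\|x\|_Q}\le\frac{\sqrt\beta\,(1+\sqrt{\gamma/\kappa})}{\sqrt5}.$$

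Hence $\gamma/\kappa\ge(\sqrt5-1)^2>3/2$, so $\kappa\le24g$. ∎

The two propositions give $1+\phi_k(36g)\le1+16g/3+24g<36g$, so $\Phi_k\le36g$. Taking the infimum over $g$ and $f$ proves the lower bound.

### 4.2 An Estimator That Meets The Bound

The construction selects $k$ components $v$ of $x$ that are costly to estimate, and $k$ components $u$ of $\theta$ that serve as a reference. The statistics encode a map, close to a scaled Householder reflection, that carries $u$ to $v$ whenever the reference is strong enough.

We use the factorization lemma of Douglas [10] in the following form.

**Lemma 2.** *If $\|Kx\|^2\le\|K_1x\|^2+\|K_2x\|^2$ for all $x$, then $K=C_1K_1+C_2K_2$ with $\|C_1\|,\|C_2\|\le1$. If also $K$ is $m\times m$ and $\operatorname{rank}K_1\le k\le m$, there is an $m\times k$ matrix $U$ with orthonormal columns such that $\|(I-UU^*)Kx\|\le\|K_2x\|$ for all $x$.*

*Proof.* The map $(K_1x,K_2x)\mapsto Kx$ is a well-defined linear contraction. Extending it by zero on the orthogonal complement of its domain gives $[C_1\ C_2]$. Choose $U$ so that its range contains that of $C_1K_1$. ∎

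From now on $\gamma=\Phi_k$. If $\mu_1\le0$, then $\|x\|_Q^2\le\gamma$ on $\mathcal S$, and the zero estimator has ratio at most $2\gamma$. Assume therefore that $\mu_1>0$. When $k=0$, all vectors in $\mathbb R^k$ below are zero.

*Step 1: components that need no side information.* Split the positive part of $Z$ as $Z_1+Z_2$, where $Z_1$ corresponds to $\nu_1^+,\dots,\nu_k^+$. Then $\operatorname{rank}Z_1\le k$ and $\operatorname{Tr}Z_2\le\gamma-1$. With $\theta=Q^{1/2}x$, define

$$\omega(x)=\theta^*Z_2\theta+\gamma\|x\|_R^2.$$

We will use the following fact twice.

> (E) If $\|Kx\|^2\le c\,\omega(x)$ for all $x$, then $Kx$ has a linear estimator with MSE at most $c(2\gamma-1)$ on $\mathcal S$.

Indeed, Lemma 2 gives $Kx=\sqrt c\,(C_1Z_2^{1/2}\theta+\sqrt\gamma\,C_2R^{1/2}x)$. The estimator $\sqrt c\,C_1Z_2^{1/2}\eta$ has variance at most $c(\gamma-1)$ and squared bias at most $c\gamma$.

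Now $\mu_1\|x\|^2=\theta^*Z\theta+\gamma\|x\|_R^2\le\theta^*Z_1\theta+\omega(x)$. By Lemma 2, there is an $m\times k$ matrix $V$ with orthonormal columns such that $v=V^*x$ satisfies

$$\mu_1\|x-Vv\|^2\le\omega(x).\tag{7}$$

By (E), we can estimate $x-Vv$ with MSE at most $2\gamma/\mu_1$. We project this estimate onto the orthogonal complement of the range of $V$, which does not increase its error.

*Step 2: the reference.* The matrix $Q-\gamma R-\mu_{k+1}^+I$ has at most $k$ positive eigenvalues. Apply Lemma 2 with $K=Q^{1/2}$ and with $K_1$ the square root of its positive part. We obtain $U$ such that $u=U^*\theta\in\mathbb R^k$ satisfies

$$\|\theta\|^2\le\|u\|^2+\mu_{k+1}^+\|x\|^2+\gamma\|x\|_R^2.\tag{8}$$

By the definition of $\mu_1$ and (7),

$$\|u\|^2\le\|\theta\|^2\le\mu_1\|x\|^2+\gamma\|x\|_R^2\le\mu_1\|v\|^2+2\omega(x).\tag{9}$$

A further application of Lemma 2 gives fixed matrices $A$ and $K$ with

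$$u=Av+Kx,\qquad\|Kx\|^2\le2\omega(x).\tag{10}$$

We may assume $A\succeq0$. To arrange this, take a polar decomposition $A=OA'$, and replace $U,A,K$ by $UO,A',O^*K$.

*Step 3: the statistics.* Let $\tau=\min_{x\in\mathcal S}\|x\|>0$. Define

$$t=\left(\max\left\{\frac\gamma\beta,\ \frac{\|u\|^2}{\|v\|^2+\tau^2}\right\}\right)^{-1/2},\qquad z=v+tu,\qquad f(x)=(z,\,t,\,\|\theta\|^2).\tag{11}$$

This is a continuous map into $\mathbb R^{k+2}$.

If $\|\theta\|^2\le3\gamma$, we use the zero estimator, whose ratio is at most $4\gamma$. In the remaining case, $\frac12(1+\|\theta\|^2)\le\|\theta\|^2-\gamma$. By (9), the right side is at most $\mu_1\|x\|^2$. By (8), it is at most $\|u\|^2+\mu_{k+1}^+\|x\|^2$. Moreover,

$$t^2\|u\|^2\le\|v\|^2+\tau^2\le2\|x\|^2,\qquad t^2\mu_{k+1}^+\le\beta\mu_{k+1}^+/\gamma\le1.$$

Combining these inequalities with (2) gives

$$1/\mu_1\le2b(x),\qquad t^2\le6b(x).\tag{12}$$

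*Step 4: estimating $u$.* Write $P_a$ for the orthogonal projection onto the span of $a$, with $P_0=0$. Substituting $v=z-tu$ into (10) yields

$$u=a+JKx,\qquad J=(I+tA)^{-1},\quad a=JAz.$$

The statistics determine $J$ and $a$, and $\|J\|\le1$ because $A\succeq0$. Let $\widehat{Kx}$ be the estimator supplied by (E), and set

$$\hat u=P_aU^*\eta+(I-P_a)J\,\widehat{Kx}.$$

Since $u=P_au+(I-P_a)JKx$, and the two errors are orthogonal,

$$E\|\hat u-u\|^2\le1+2(2\gamma-1)\le4\gamma.\tag{13}$$

*Step 5: estimating $v$.* Suppose first that $t^2<\beta/\gamma$. Then $t^2\|u\|^2=\|z-tu\|^2+\tau^2$, or equivalently $2tz^*u=\|z\|^2+\tau^2$. It follows that

$$v=t\left(\frac{2zz^*}{\|z\|^2+\tau^2}-I\right)u.\tag{14}$$

The matrix in parentheses is known and has norm at most one. Replacing $u$ by $\hat u$ in (14) gives an estimator $\hat v$ with MSE at most $4\gamma t^2$.

Suppose next that $t^2=\beta/\gamma$. We have $(I-P_z)v=-t(I-P_z)u$, which we estimate through $\hat u$ with MSE at most $4\gamma t^2$. If $z\ne0$, the remaining coordinate of $v$ is $c^*x$, where $c=Vz/\|z\|$ is a unit vector. Put $d=(Q+R)^{-1}c$. The estimator $d^*Q^{1/2}\eta$ of $c^*x$ has MSE

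$$d^*Qd+(d^*Rx)^2\le d^*(Q+R)d\le\beta=\gamma t^2.$$

In both cases, $E\|\hat v-v\|^2\le5\gamma t^2$.

*Step 6: conclusion.* Add $V\hat v$ to the estimate from Step 1. For each value of $f$, the result is linear in $\eta$. The two errors are orthogonal, so by (12) its MSE is at most

$$2\gamma/\mu_1+5\gamma t^2\le34\gamma\,b(x).$$

This proves $\gamma_{k+2}\le34\Phi_k$.

Finally, $t$ and $\|\theta\|^2$ are even in $x$, while $z$ is odd. The estimator matrix is unchanged when $z$ is replaced by $-z$. For $k\ge1$, we may therefore replace $z$ in (11) by the $2k-1$ coefficients of the polynomial $(\sum_iz_i\zeta^{i-1})^2$, which determine $z$ up to sign. This gives $2k+1$ even statistics and completes the proof of Theorem 1. ∎

## 5. EXAMPLES

Throughout this section, $T=I$ and $M=L$. Comparing the MRR estimator with the zero and least-squares estimators gives

$$\gamma_0\le\min\Big\{1+s_1,\ \Big(1+\frac1{s_1}\Big)\sum_{i=1}^m\frac{\sigma_1}{\sigma_i}\Big\}\le2\Big(1+\min\Big\{s_1,\ \sum_{i=1}^m\frac{\sigma_1}{\sigma_i}\Big\}\Big).\tag{15}$$

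*Polynomial blur.* Let $\sigma_i=\sigma_1i^{-\alpha}$ with $\alpha\ge0$, and let $k\le m/2$. Comparing $i$ with $\lceil i/2\rceil$ shows that $\sum_{i\le m}i^\alpha\le2^{\alpha+1}\sum_{i\le m-k}i^\alpha$. By Theorem 2 and (15),

$$\gamma_0\le2^{\alpha+2}\Psi_k\le2^{\alpha+10}\gamma_k.$$

Thus, in every dimension and at every SNR, $m/2$ continuous statistics improve the worst-case ratio of the MRR estimator by at most a factor depending only on $\alpha$.

*One weak direction.* Let $\sigma_1=\dots=\sigma_{m-1}=\kappa\sigma_m$, with $\kappa\ge m\ge2$ and $s_m\ge1$. Theorem 2 and the first inequality of (15) give

$$\kappa/252\le\gamma_k\le\gamma_0\le4\kappa\qquad\text{for all }k\le m-2.$$

A single poorly measured direction therefore keeps the ratio of the order of the condition number, even with $m-2$ statistics. This effect belongs to the linear class in which [1] poses both the estimator and the oracle. An affine estimator could simply be given the weak coordinate and insert it.

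*Two equal blocks.* Let $p=q=m/2$ in Theorem 3, with $s_m=1$ and condition number $\kappa>1$. Table 1 follows from Theorems 2 and 3, using octonion multiplication when $p=8$. Nine weighted norms remove the dependence on $\kappa$ in dimension 16. In dimension 18, fifteen norms cannot do so, although eleven general statistics can.

| $m$ | Side information | Worst-case ratio |
|---|---|---|
| 16 | any 7 even statistics | at least $\kappa/8$ |
| 16 | 9 suitable weighted norms | at most $9$ |
| 18 | any 15 even statistics | at least $\kappa/8$ |
| 18 | the 11 statistics (11), with $k=9$ | at most $374$ |

Table 1: Bounds for two eigenvalues of equal multiplicity.
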